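# Ball Divergence in High Dimensions: Minimax Two Sample Testing under Strongly Log-Concave Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which high dimensional alternatives the Ball Divergence test can detect at a given sample size. The data lie in a Euclidean or Hilbert space. The difference of the two distributions is assumed to have a density with bounded fourth moment with respect to an unknown strongly log-concave law; no smoothness is assumed. Suppose that the covariance parameter of this law satisfies $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma^2\le d$. We show that a Wasserstein distance $\varepsilon\le1$ forces a Ball Divergence of at least $(2d)^{-C/\varepsilon^2}$, so that polynomially many observations suffice. If $n$ is the smaller sample size, the minimax separation rate is

$$\min\Big\{1,\ \Big[\log\big(1+\sqrt{d/\log n}\,\big)\big/\log n\Big]^{1/2}\Big\},$$

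uniformly in $d$ and in the larger sample size. The permutation test based on Ball Divergence attains it without tuning. If instead the eigenvalues of $\Sigma$ are bounded by $j^{-b}$, a uniformly consistent test exists if and only if $b>1/2$, and the same test is then rate optimal. For $1/2<b<1$, the energy test and the Gaussian kernel test with median bandwidth are not uniformly consistent.

*AMS subject classifications:* Primary 62G10; secondary 62C20, 62H15, 60E15.

*Keywords and phrases:* Ball Divergence; Effective dimension; Heat flow; Metric rank; Minimax separation; Permutation procedure.

## 1. Introduction

A nonparametric two sample test is meant to find differences whose form was not anticipated. In high dimensions, it is hard to say how much data this takes. For differences in means the theory is well developed, and $\operatorname{tr}\Sigma^2$ plays the role of the dimension [7]. For unrestricted alternatives separated in Wasserstein distance, every test needs a sample that is exponential in the dimension [8].

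The energy test [16] and the maximum mean discrepancy (MMD) [10] are consistent against every fixed alternative, subject to moment or kernel conditions. Their power, however, deteriorates with the dimension [13], and under weak dependence they may respond only to the first two moments [20]. Yan and Zhang [19] described how higher moments become visible as the sample grows. Vayer and Gribonval [17] bounded Wasserstein distances by kernel distances for smooth densities, with constants and exponents that depend on the dimension.

Pan, Tian, Wang and Zhang [12] proposed Ball Divergence (BD) as a competitor that uses only ranks of distances, has no tuning parameter and accommodates imbalanced samples. They proved consistency against fixed alternatives and applied the test to data with far more variables than observations. Conditions under which balls identify a distribution were studied further in [9, 18]. Banerjee and Ghosh [2] analyzed the test in high dimensions. They obtained consistency against differences in location and scale, and minimax optimality when separation is measured by BD itself. These results leave open how large BD must be when two high dimensional distributions are far apart in a standard metric.

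In this paper, we answer this question for Hilbert norms and for a nonparametric class of alternatives. The assumption is that $\mu-\nu=h\lambda$, where $\lambda$ is an unknown strongly log-concave law and $h$ is bounded in $L^4(\lambda)$. The function $h$ may be discontinuous and may depend on all coordinates. We prove a lower bound on BD in terms of the Wasserstein distance in which the ambient dimension does not appear. It implies that the BD test needs only polynomially many observations in $\operatorname{tr}\Sigma^2$.

We then show that no test has a better separation rate, even if $\nu$ is a known Gaussian law. The same holds for total variation separation when $h$ is Hölder continuous. For polynomially decaying eigenvalues, the BD test is uniformly consistent whenever any test is. This fails for the energy test and for MMD with the median bandwidth. Optimality always refers to the separation up to a constant factor, which corresponds to the sample size up to a constant power.

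Two earlier works are close to ours in method. Klartag and Putterman [11] proved that $L^2$ norms are log-convex along the heat flow of a log-concave measure. Our Lemma 2.3 follows their computation and keeps a curvature term that they discard. Bizeul and Klartag [3] obtained the squared error rate $\log d/\log n$ for Lipschitz regression, in a range of sample sizes, under Gaussian designs and designs with the same polynomial approximation property. Our minimax lower bound is in the spirit of their entropy estimate. The main new step is Lemma 2.2, which passes from balls centered in the data to the heat flow at a cost that does not involve $\operatorname{tr}\Sigma$.

Section 2 proves the lower bound on BD. Section 3 gives the minimax properties of the test, and Section 4 compares it with other tests. Section 5 concludes. The remaining proofs are in the Appendix.

## 2. A Lower Bound for Ball Divergence

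Let $(\mathrm V,|\cdot|)$ be a real separable Hilbert space, and let $\bar B(u,r)$ be the closed ball with center $u$ and radius $r$. The Ball Divergence [12] of two Borel probability measures is

$$D(\mu,\nu)=\iint[\mu-\nu]^2\big(\bar B(u,|u-z|)\big)\,\big(\mu(du)\mu(dz)+\nu(du)\nu(dz)\big).$$

It is unchanged when both measures are translated or dilated. The Wasserstein distance $W(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over bounded 1-Lipschitz functions $f$. In this section, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1. The main inequality

Let $\Sigma\ne0$ be a positive semidefinite trace class operator. Denote its positive eigenvalues by $v_1\ge v_2\ge\cdots$ and the corresponding orthonormal eigenvectors by $e_1,e_2,\dots$.

**Definition 2.1.** A probability measure $\lambda$ is *strongly log-concave with parameter $\Sigma$* if a translate of $\lambda$ is carried by the closed span of the $e_j$ and, for every finite $N\le\operatorname{rank}\Sigma$, its first $N$ coordinates have a density

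$$\exp\Big(-\sum_{j\le N}\frac{x_j^2}{2v_j}-U_N(x)\Big),\qquad U_N:\mathbb R^N\to(-\infty,\infty]\ \text{convex}.$$

For $M\ge3$, let $\mathcal A(\Sigma,M)$ be the set of pairs of probability measures $(\mu,\nu)$ such that $\mu-\nu=h\lambda$ for some such $\lambda$ and some $h$ with $\|h\|_{L^4(\lambda)}\le M$.

Gaussian laws with covariance $\Sigma$ are strongly log-concave, and so are their restrictions to closed convex sets of positive probability.

**Remark 2.1.** The following pairs are covered.

1. Any $\mu,\nu$ whose average is strongly log-concave, since then $|h|\le2$.
2. The laws of $Z+G$ and $Z'+G$ in $\mathbb R^d$, where $G$ is independent standard normal noise and $Z,Z'$ are arbitrary with $|Z|,|Z'|\le\rho$. Minkowski's inequality gives $\|h\|_4\le2e^{3\rho^2/2}$.
3. The mixtures $(1-w)\mu+w\pi$ and $(1-w)\nu+w\pi$, where $(\mu,\nu)\in\mathcal A(\Sigma,M)$ and $\pi$ is arbitrary. In particular, the two distributions need not have moments.

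We call $h$ *$\beta$-Hölder*, for $0<\beta\le1$, if $|h(x)-h(z)|\le|x-z|^\beta$ for all $x,z$.

**Theorem 1.** *There are absolute constants $L$ and $C$ with the following property. Let $(\mu,\nu)\in\mathcal A(\Sigma,M)$, and let $K\ge\log M$ and $s>0$ satisfy*

$$\sum_j\log\big(1+v_j^2/s^2\big)\le K. \tag{2.1}$$

*Put $\delta^2=v_1\log(1+s/v_1)/K$. If $D(\mu,\nu)\le e^{-LK}$, then*

$$W(\mu,\nu)\le C\delta\log M.$$

*If in addition $h$ is $\beta$-Hölder, then $\|\mu-\nu\|_{TV}\le\|h\|_{L^2(\lambda)}\le C\delta^\beta+e^{-K}$.*

Note that $v\log(1+s/v)$ increases with $v$ and is at most $s$.

**Corollary 2.1.** *Let $(\mu,\nu)\in\mathcal A(\Sigma,M)$, where $v_1\le1$, $\operatorname{tr}\Sigma^2\le d$ and $d\ge1$. If $W(\mu,\nu)\ge\varepsilon$ for some $\varepsilon\in(0,1]$, then*

$$D(\mu,\nu)\ge(2d)^{-C(\log M)^2/\varepsilon^2}.$$

*Proof.* Apply Theorem 1 with $s=\sqrt d$ and $K=A(\log M)^2\log(2d)/\varepsilon^2$. Then $\delta\log M\le\varepsilon/\sqrt A$. For a large absolute constant $A$, this rules out $D\le e^{-LK}$. □

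### 2.2. From balls to the heat flow

Write $\zeta=\mu-\nu$ and $D=D(\mu,\nu)$. The first lemma is a quantitative form of an observation in [9]: balls centered in the supports determine the energy of a radial kernel. It holds for all $\mu$ and $\nu$.

**Lemma 2.1.** *For every continuous nonincreasing $\kappa:[0,\infty)\to[0,\infty)$ and every $R>0$,*

$$\iint\kappa(|x-z|)\,d\zeta\,d\zeta\le R\,(12D)^{1/3}+\frac1R\iint\kappa(|x-z|)^2\,d|\zeta|\,d|\zeta|.$$

*Proof.* Fix $u$. Let $F_\mu(r)=\mu(\bar B(u,r))$ and $F_\nu(r)=\nu(\bar B(u,r))$, and put

$$a_+(u)=\sup_r(F_\mu-F_\nu)(r),\qquad a_-(u)=\sup_r(F_\nu-F_\mu)(r).$$

Both are nonnegative. If $F_\nu(r)<w\le F_\mu(r)$, the quantile $F_\mu^{-1}(w)$ is at most $r$, and hence $(F_\mu-F_\nu)(F_\mu^{-1}(w))\ge w-F_\nu(r)$. Integrating over $w$ and maximizing over $r$ gives

$$\int(F_\mu-F_\nu)^2\,dF_\mu\ge a_+(u)^3/3.$$

By symmetry, $\int a_+^3\,d\mu+\int a_-^3\,d\nu\le3D$. Jensen's inequality then gives $\int a_+\,d\mu+\int a_-\,d\nu\le(12D)^{1/3}$.

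Up to an additive constant, $\min(\kappa,R)$ is a mixture of indicators of intervals $[0,r]$ with total weight at most $R$. Its double integral against $\zeta\otimes\zeta$ is therefore at most $R(\int a_+\,d\mu+\int a_-\,d\nu)$. Finally, $(\kappa-R)_+\le\kappa^2/R$. □

Call a law on $\mathbb R^N$ *$v$-regular* if its density is $\exp(-|x|^2/(2v)-U(x))$ with $U$ convex. We use three known facts about a $v$-regular vector $X$.

* **(F1)** If $f$ is $a$-Lipschitz, then $Ee^{f(X)-Ef(X)}\le e^{va^2/2}$ and $\operatorname{Var}f(X)\le va^2$ [1].
* **(F2)** If $f$ is smooth and integrable, then $Ee^{f(X)-Ef(X)}\le Ee^{v|\nabla f(X)|^2}$. This is a consequence of the logarithmic Sobolev inequality [4, Theorem 2.1].
* **(F3)** Adding an independent $N(0,tI)$ vector gives a $(v+t)$-regular law [5].

For $h\in L^2$ and an independent standard Brownian motion $(B_t)$ in $\mathbb R^N$, define

$$Y_t=X+B_t,\qquad h_t=E[h(X)\mid Y_t],\qquad\mathcal E(t)=Eh_t^2. \tag{2.2}$$

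In the setting of Theorem 1, (F1) shows that $\lambda$ has a finite second moment. We translate so that $\lambda$ has mean zero. Let $P_N$ be the projection onto $e_1,\dots,e_N$. The image $\lambda^N$ of $\lambda$ is $v_1$-regular. The image of $\zeta$ is $h^N\lambda^N$, where $h^N$ is a conditional expectation of $h$. Let $\mathcal E_N$ be the function (2.2) for $\lambda^N$ and $h^N$. If $\Sigma$ has finite rank, "all large $N$" means $N=\operatorname{rank}\Sigma$.

**Lemma 2.2.** *If $L$ is a large enough absolute constant, the assumptions of Theorem 1 imply that $\mathcal E_N(s)\le e^{-4K}$ for all large $N$.*

*Proof.* Dilate so that $s=1$. Since $K\ge1$ and $M\le e^K$, constants and fixed powers of $M$ can be absorbed into $e^{CK}$. No constant below depends on $L$.

*Step 1: Splitting the coordinates.* Let $k$ be the number of $j$ with $v_j>1/48$. By (2.1),

$$k\le CK,\qquad\sum_{j\le k}\log(1+v_j)\le CK,\qquad\sum_{j>k}v_j^2\le2K. \tag{2.3}$$

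Write $x=(x',x'')$, where $x'$ consists of the first $k$ coordinates. Let $X,Z$ be independent with law $\lambda$, and put

$$T=E|X''|^2,\qquad q(x)=|x''|^2-T.$$

The number $T$ may be arbitrarily large compared with $K$. We claim that

$$E\exp\big(a_1q(X)+a_2q(Z)+a_3\langle X'',Z''\rangle\big)\le e^{CK}\qquad\text{if }|a_1|,|a_2|,|a_3|\le8, \tag{2.4}$$

and that the same holds for each $\lambda^N$, $N\ge k$, with its own constant $T_N$.

For $\lambda^N$, let $\xi\in\mathbb R^{2N}$ consist of the variables $X_j/\sqrt{v_j}$ and $Z_j/\sqrt{v_j}$. It is centered and 1-regular. The exponent in (2.4) equals $\langle A\xi,\xi\rangle-E\langle A\xi,\xi\rangle$, where $A$ is symmetric with one $2\times2$ block for each $j>k$. We have $\|A\|\le12/48=1/4$ and $\|A\|_{HS}^2\le CK$. Let $G$ be an independent standard normal vector. By (F2) and (F1), the expectation is at most

$$Ee^{4|A\xi|^2}=Ee^{\sqrt8\langle A\xi,G\rangle}\le Ee^{4|AG|^2}=\det(I-8A^2)^{-1/2}\le e^{8\|A\|_{HS}^2}.$$

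Fatou's lemma gives (2.4) for $\lambda$.

*Step 2: Normalized Gaussian kernels.* For $1/2\le\tau\le1$, let

$$\kappa_\tau(r)=e^{-\tau(r^2-2T)},\qquad Q(\tau)=\iint\kappa_\tau(|x-z|)\,d\zeta\,d\zeta.$$

On the support of $\lambda\otimes\lambda$,

$$\kappa_\tau(|x-z|)=e^{-\tau|x'-z'|^2}\,e^{2\tau\langle x'',z''\rangle}\,e^{-\tau q(x)-\tau q(z)}. \tag{2.5}$$

The Cauchy–Schwarz inequality and (2.4) give

$$\iint\kappa_\tau^2\,d|\zeta|\,d|\zeta|\le M^2\big(E\kappa_\tau(|X-Z|)^4\big)^{1/2}\le e^{CK}.$$

Lemma 2.1 with $R=e^{LK/6}$ now yields

$$Q(\tau)\le e^{CK-LK/6},\qquad 1/2\le\tau\le1. \tag{2.6}$$

By bounded convergence, the corresponding quantity for the projected measures tends to $Q(\tau)$ uniformly in $\tau$. Thus (2.6) holds, with a larger $C$, for all large $N$. Fix such an $N$, work in $\mathbb R^N$, and drop $N$ from the notation.

*Step 3: Removing the weight $e^{-\tau q}$.* Let $\varphi$ denote the standard normal density in any dimension, and let $\mathcal H$ be the complex Hilbert space $L^2(dy'\,\varphi(y'')dy'')$. Define

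$$\psi_x(y)=\varphi(y'-x')\,e^{\langle x'',y''\rangle-|x''|^2/2},\qquad\Phi(\tau)=\int\psi_x\,e^{-\tau q(x)}\,\zeta(dx).$$

A Gaussian integration gives

$$\langle\psi_x,\psi_z\rangle_{\mathcal H}=(4\pi)^{-k/2}e^{-|x'-z'|^2/4}\,e^{\langle x'',z''\rangle}.$$

By (2.4), $e^{5|x''|^2/2}$ is $|\zeta|$-integrable. Hence $\Phi$ is an $\mathcal H$-valued holomorphic function on the disc $|\tau|<2$, and

$$\|\Phi(\tau)\|^2=(4\pi)^{-k/2}\iint e^{-|x'-z'|^2/4}\,e^{\langle x'',z''\rangle}\,e^{-\tau q(x)-\bar\tau q(z)}\,d\zeta\,d\zeta. \tag{2.7}$$

The Cauchy–Schwarz inequality and (2.4) show that $\|\Phi(\tau)\|^2\le e^{CK}$ throughout the disc.

Now let $\tau\in[1/2,1]$. Write $\preceq$ between two kernels if their difference is positive semidefinite. Comparing Fourier transforms in the first case and power series in the second, we have

$$e^{-|x'-z'|^2/4}\preceq(4\tau)^{k/2}e^{-\tau|x'-z'|^2},\qquad e^{\langle x'',z''\rangle}\preceq e^{2\tau\langle x'',z''\rangle}.$$

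By the Schur product theorem these relations can be multiplied. Thus (2.5) and (2.7) give

$$\|\Phi(\tau)\|^2\le(\tau/\pi)^{k/2}Q(\tau)\le e^{CK-LK/6}.$$

The function $\log\|\Phi\|$ is subharmonic. In the slit disc $\{|\tau|<2\}\setminus[1/2,1]$, the harmonic measure of the slit seen from $0$ is a positive absolute constant. The two-constant theorem [14] therefore gives

$$\|\Phi(0)\|\le e^{CK-cLK}. \tag{2.8}$$

*Step 4: Returning to $\mathcal E$.* The function $g(y)=\Phi(0)(y)\varphi(y'')$ is the density of $\zeta*N(0,I)$. Hence $h_1=(g/p)(Y_1)$, where $p$ is the density of $Y_1$. Put

$$w(y)=\exp\Big(-\sum_{j\le k}\frac{y_j^2}{8(1+v_j)}\Big).$$

By (2.3), $\|w\|_{\mathcal H}^2=\prod_{j\le k}\sqrt{4\pi(1+v_j)}\le e^{CK}$. It follows that

$$E\big[|h_1|\,w(Y_1)\big]=\int|g|\,w\le e^{CK}\|\Phi(0)\|.$$

The vector $\xi$ with coordinates $(Y_1)_j/\sqrt{1+v_j}$, $j\le k$, satisfies $Ee^{\langle a,\xi\rangle}\le e^{|a|^2/2}$. Linearizing as in Step 1 gives $Ew(Y_1)^{-2}=Ee^{|\xi|^2/4}\le2^{k/2}$, so that $E[|h_1|/w(Y_1)]\le M2^{k/4}$. By the Cauchy–Schwarz inequality,

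$$\|h_1\|_1^2\le E\big[|h_1|\,w(Y_1)\big]\,E\big[|h_1|/w(Y_1)\big]\le e^{CK}\|\Phi(0)\|.$$

Since $\|h_1\|_4\le M$, Hölder's inequality and (2.8) give

$$\mathcal E(1)\le\|h_1\|_1^{2/3}\|h_1\|_4^{4/3}\le e^{CK-cLK}.$$

This is at most $e^{-4K}$ if $L$ is large. □

### 2.3. From the heat flow to the Wasserstein distance

Lemma 2.2 concerns the distributions after a possibly large amount of noise has been added. The next lemma, proved in the Appendix, allows us to remove most of that noise.

**Lemma 2.3.** *Let $X$ be $v$-regular, let $h\in L^2$, and put $\theta(t)=v\log(1+t/v)$. For $0<t<s$,*

$$\mathcal E(t)\le\mathcal E(0)^{1-\theta(t)/\theta(s)}\,\mathcal E(s)^{\theta(t)/\theta(s)}.$$

With $\theta(t)=t$, this is the log-convexity in [11, Theorem 2.4]. The logarithmic time scale is what makes our sample sizes polynomial in $d$.

*Proof of Theorem 1.* Let $f$ be bounded and 1-Lipschitz. Since $\int f(P_Nx)\,d\zeta\to\int f\,d\zeta$, it suffices to bound $E[f(X)h^N(X)]$ for $X\sim\lambda^N$ and all large $N$. Put $H=\max(\|h\|_{L^2(\lambda)},e^{-K})$. Until (2.10), we write $h$ for $h^N$. It has mean zero, $\|h\|_1\le2$ and $\|h\|_2\le H\le M$.

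Take $v=v_1$ in Lemma 2.3, so that $\theta(s)=K\delta^2$. Lemma 2.2 gives $\|h_s\|_2\le e^{-2K}\le He^{-K}$. Therefore

$$\|h_t\|_2\le He^{-\theta(t)/\delta^2},\qquad0\le t\le s.$$

Let $f_t=E[f(X)\mid Y_t]$. Given $Y_t$, the vector $X$ is $vt/(v+t)$-regular, and $vt/(v+t)\le\theta(t)$. By (F1),

$$\|f-f_t\|_2\le\sqrt{\theta(t)},\qquad\|f-f_t\|_r\le C\sqrt{r\theta(t)}\quad(r\ge2).$$

Fix $a\in[1,K]$ and let $J=\lceil K-a\rceil$. Define $t_0,\dots,t_J$ by $\theta(t_j)=\min(a+j,K)\,\delta^2$, so that $t_J=s$. Both $f_t$ and $h_t$ are reverse martingales, and hence

$$E[fh]=E[(f-f_{t_0})h]+\sum_{j<J}E[(f_{t_j}-f_{t_{j+1}})h_{t_j}]+E[f_sh_s].$$

As $\|f_{t_j}-f_{t_{j+1}}\|_2\le\|f-f_{t_{j+1}}\|_2$, the sum is at most $H\delta\sum_{j\ge0}\sqrt{a+j+1}\,e^{-a-j}$.

For the last term, (2.1) gives $v/s\le e^{K/2}$, so that $v\le(1+v/s)\theta(s)\le2e^{K/2}K\delta^2$. Since $Eh_s=0$, this term is at most $\sqrt v\,e^{-2K}\le Ce^{-K}\delta$. Altogether,

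$$E[fh]\le E[(f-f_{t_0})h]+C\big(\sqrt a\,e^{-a}H+e^{-K}\big)\delta. \tag{2.9}$$

First take $a=\log M$ and $r=2a$. The conjugate exponent $r'$ satisfies $\|h\|_{r'}\le\|h\|_1^{1-2/r}\|h\|_2^{2/r}\le2e$. Also $\|f-f_{t_0}\|_r\le Ca\delta$. Thus (2.9) gives $W(\mu,\nu)\le C\delta\log M$.

Next take $a=1$ and use the Cauchy–Schwarz inequality in (2.9). This gives

$$W(\mu,\nu)\le CH\delta. \tag{2.10}$$

Suppose that the original function $h$ is $\beta$-Hölder and that $\|h\|_2>e^{-K}$, so $H=\|h\|_2$. The function $f(x)=\inf_z\{h(z)+\delta^{\beta-1}|x-z|\}$ is $\delta^{\beta-1}$-Lipschitz and satisfies $0\le h-f\le\delta^\beta$. Applying (2.10) to truncations of $f$, we obtain

$$H^2=\int fh\,d\lambda+\int(h-f)h\,d\lambda\le CH\delta^\beta.$$

Hence $H\le C\delta^\beta$. □

## 3. Minimax Properties

We observe independent samples $X_1,\dots,X_n$ from $\mu$ and $Y_1,\dots,Y_m$ from $\nu$. Our classes are symmetric in $\mu$ and $\nu$, so we assume $n\le m$. The statistic $D_{n,m}$ of [12] is the Ball Divergence of the two empirical measures.

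The *BD test* recomputes this statistic for all splits of the pooled sample into groups of sizes $n$ and $m$. It rejects if at most a fraction $\alpha$ of the splits give a value at least as large as the observed one. By exchangeability, its level is at most $\alpha$ whenever $\mu=\nu$.

We consider two families of trace class operators:

$$\mathcal S_d=\{\Sigma:v_1\le1,\ \operatorname{tr}\Sigma^2\le d\}\quad(d\ge1),\qquad\mathcal T_b=\{\Sigma:v_j\le j^{-b}\text{ for all }j\}.$$

The first contains every covariance matrix on $\mathbb R^d$ of norm at most one. It also contains operators of arbitrarily large rank and trace. With $\ell=\log n$, define

$$r_n(\mathcal S_d)=\Big\{\frac{\log(1+\sqrt{d/\ell}\,)}{\ell}\Big\}^{1/2},\qquad r_n(\mathcal T_b)=\ell^{-(b+1)/2}.$$

In the next two theorems, $\mathcal C$ is either $\mathcal S_d$, or $\mathcal T_b$ with $b>1/2$, and $r_n=r_n(\mathcal C)$. We fix $M\ge3$ and $\alpha,\eta>0$ with $\alpha+\eta<1$. The constants $c,C,n_0$ depend only on $\alpha,\eta,M$ and, for the second family, on $b$. They do not depend on $d$ or $m$.

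**Theorem 2.** (*Uniform power*) *Let $m\ge n\ge n_0$, $\Sigma\in\mathcal C$ and $(\mu,\nu)\in\mathcal A(\Sigma,M)$. The BD test has power at least $1-\eta$ in each of the following cases:*

1. *$W(\mu,\nu)\ge Cr_n$;*
2. *$h$ is $\beta$-Hölder for some $\beta\in(0,1]$, and $\|\mu-\nu\|_{TV}\ge Cr_n^\beta$.*

The test uses none of $\lambda,\Sigma,M,d,b,\beta$. The next theorem shows that knowing all of them would not improve the rate. From now on, $\mathrm V$ is infinite dimensional, so that it contains every $\mathbb R^N$.

**Theorem 3.** (*Minimax lower bound*) *Let $m\ge n\ge n_0$ and $\beta\in(0,1]$. There is a Gaussian law $\nu=\lambda$ with covariance $\Sigma\in\mathcal C$ with the following property. For every test whose rejection probability under $(\nu,\nu)$ is at most $\alpha$, there are pairs $(\mu_1,\nu)$ and $(\mu_2,\nu)$ in $\mathcal A(\Sigma,M)$ against which its power is at most $\alpha+\eta$, although*

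1. *$W(\mu_1,\nu)\ge c\min(r_n,1)$;*
2. *$d(\mu_2-\nu)/d\lambda$ is $\beta$-Hölder and $\|\mu_2-\nu\|_{TV}\ge c\min(r_n,1)^\beta$.*

*If $\mathcal C=\mathcal S_d$ and $d\ge64\log n$ is an integer, one may take $\nu=N(0,I_d)$.*

By (F1), every pair under consideration has $W\le M$. Hence $\min(r_n,1)$ is the minimax rate of Wasserstein separation, and the BD test attains it for every ratio of the sample sizes.

**Remark 3.1.** Fix a sufficiently small separation $\varepsilon$. Over $\mathcal S_d$, the BD test succeeds with $n=(2d)^{C/\varepsilon^2}$ observations. For large $d$, no test succeeds with $d^{c/\varepsilon^2}$ observations, even when $\nu=N(0,I_d)$ is known.

**Remark 3.2.** Some restriction on the alternatives is needed. The empirical law of $n^3$ draws from $N(0,I_d)$ cannot be told apart from $N(0,I_d)$ with $n$ observations. Yet the two laws are at Wasserstein distance of order $\sqrt d$ when $\log n=o(d)$.

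## 4. Comparison with Other Tests

Theorem 2 holds for $\mathcal T_b$ exactly in the range where $\operatorname{tr}\Sigma^2$ is bounded over the class. No test can go further. For an absolute constant $\varepsilon_0>0$ specified in the Appendix, let $\mathcal P(\mathcal C)$ be the set of pairs with $W(\mu,\nu)\ge\varepsilon_0$ that belong to $\mathcal A(\Sigma,3)$ for some $\Sigma\in\mathcal C$.

**Theorem 4.** (*Threshold for uniform consistency*) *Let $b\le1/2$, and let $n$ and $m$ be arbitrary. If a test has level $\alpha$ whenever $\mu=\nu$ is Gaussian, then the infimum of its power over $\mathcal P(\mathcal T_b)$ is at most $\alpha$.*

Since $\operatorname{tr}\Sigma^p$ is bounded on $\mathcal T_{1/2}$ for every $p>2$, no such quantity can replace $\operatorname{tr}\Sigma^2$ as the effective dimension.

Two of the competitors in the simulations of [12] fail before this threshold. Let $Z_i$ be the pooled observations, with weights $c_i=1/n$ in the first sample and $c_i=-1/m$ in the second. Both statistics have the form

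$$\sum_{i,j}c_ic_j\,\Psi(|Z_i-Z_j|^2).$$

For the energy test, $\Psi(t)=-\sqrt t$. For the Gaussian MMD with median bandwidth, $\Psi(t)=\exp(-t/(2w^2))$, where $w$ is the median distance between distinct pooled observations.

**Theorem 5.** *Let $\mathcal C=\mathcal S_2$, or $\mathcal C=\mathcal T_b$ with $1/2<b<1$, and let $n=m\to\infty$. The infimum of the power over $\mathcal P(\mathcal C)$ tends to one for the BD test. Its upper limit is at most $\alpha$ for the level $\alpha$ permutation tests based on the energy statistic and on the Gaussian MMD with median bandwidth.*

The mechanism is the Taylor expansion familiar from [13, 20]. Many weak coordinates add a large constant to all squared distances. This makes the two kernels nearly linear, but does not affect ranks.

**Remark 4.1.** Theorem 5 does not concern every kernel test. Indeed, the proof of Lemma 2.2 uses Gaussian kernels with squared bandwidth of order $s$. That scale depends on $n$ and on the unknown spectrum. Lemma 2.1 shows that BD controls these kernels without the scale being chosen.

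## 5. Conclusion

For Hilbert norms, and for differences with a bounded fourth moment relative to a strongly log-concave law, Ball Divergence controls the Wasserstein distance with polynomial dependence on $\operatorname{tr}\Sigma^2$. The original metric rank test is therefore minimax rate optimal over these classes, simultaneously for all effective dimensions and all degrees of imbalance.

We have not optimized the constants, and the results give no numerical guidance for moderate samples. The best constant in the exponent of the sample size is not determined here. The proof also does not cover general log-concave reference laws, or Banach norms that do not come from an inner product.

## Appendix

**The proof of Lemma 2.3.** The quantity $\mathcal E(t)^{1/2}$ is 1-Lipschitz as a function of $h\in L^2$, so we may assume that $h$ is bounded. We may also assume that $X$ is bounded. Indeed, conditioning on a large ball preserves $v$-regularity, and the corresponding values of $\mathcal E(t)$ converge by dominated convergence. Finally, assume $h\ne0$. Then $\mathcal E(t)>0$, because Gaussian convolution is injective.

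For $t>0$, let $p=e^{-V}$ be the density of $Y_t$, and let $u(t,y)=E[h(X)\mid Y_t=y]$. Locally uniformly in $t$, all spatial derivatives of $u$ are bounded, those of $V$ grow at most linearly, and $p$ has Gaussian decay. This justifies the differentiations and integrations by parts below.

Put $\mathcal G=\frac12\Delta-\nabla V\cdot\nabla$ and $\mathcal L=\Delta-\nabla V\cdot\nabla$. Both $p$ and $up$ solve the heat equation, so $\partial_tu=\mathcal Gu$. For $F=u^2$ and $F=|\nabla u|^2$, integration by parts gives

$$\frac d{dt}\int Fp=\int(\partial_tF-\mathcal GF)\,p.$$

Direct differentiation gives

$$(\partial_t-\mathcal G)u^2=-|\nabla u|^2,\qquad(\partial_t-\mathcal G)|\nabla u|^2=-\|\nabla^2u\|_{HS}^2-2\langle\nabla^2V\,\nabla u,\nabla u\rangle.$$

We combine these with Bochner's identity

$$\int(\mathcal Lu)^2p=\int\big(\|\nabla^2u\|_{HS}^2+\langle\nabla^2V\,\nabla u,\nabla u\rangle\big)p.$$

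As in [11], we obtain

$$\mathcal E'=-\int|\nabla u|^2p=\int u\,(\mathcal Lu)\,p,\qquad\mathcal E''=\int(\mathcal Lu)^2p+\int\langle\nabla^2V\,\nabla u,\nabla u\rangle\,p.$$

The first term of $\mathcal E''$ is at least $(\mathcal E')^2/\mathcal E$ by the Cauchy–Schwarz inequality. By (F3), $\nabla^2V\ge I/(v+t)$, so the second term is at least $-\mathcal E'/(v+t)$. Hence $(v+t)(\log\mathcal E)'$ is nondecreasing. In other words, $\log\mathcal E$ is a convex function of $\theta(t)$. Apply this convexity on $[t',s]$, use $\mathcal E(t')\le\mathcal E(0)$, and let $t'\downarrow0$. □

**The proof of Theorem 2.** *Step 1.* We show that $D>n^{-1/4}$ implies power at least $1-\eta$ for large $n$. A sharper bound for a variant of the statistic is given in [2].

Condition on the observations defining one of the balls in $D_{n,m}$. The difference of the two empirical proportions in that ball is then within $C/\sqrt n$, in $L^1$, of its $\zeta$-measure. After making this replacement, we are left with two bounded V-statistics of order two. Their biases and variances are $O(1/n)$. Thus

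$$E|D_{n,m}-D|\le C/\sqrt n.$$

Next fix the pooled sample and arrange it in a uniformly random order. Condition on the observations in the positions defining a given ball. Let $\pi$ be the fraction of the remaining observations that lie in this ball. Each of the two empirical proportions has conditional mean within $2/n$ of $\pi$. By the hypergeometric variance formula, each has conditional variance at most $1/(4n)$. Hence the average of the statistic over all splits is at most $C/n$.

By Markov's inequality, the permutation $p$-value is at most $C/(nD_{n,m})$. If $D>n^{-1/4}$, then $D_{n,m}\ge n^{-1/4}/2$ with probability at least $1-Cn^{-1/4}$. On this event the test rejects, provided that $n\ge n_0$.

*Step 2.* Put $K=\ell/(4L)$, so that $e^{-LK}=n^{-1/4}$. For $n\ge n_0$ we have $K\ge\log M$.

If $\Sigma\in\mathcal S_d$, then (2.1) holds with $s=\sqrt{d/K}$, and

$$\delta^2\le K^{-1}\log\big(1+\sqrt{d/K}\big)\le Cr_n^2.$$

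If $\Sigma\in\mathcal T_b$, take $s=AK^{-b}$. Then

$$\sum_j\log(1+v_j^2/s^2)\le KA^{-1/b}\int_0^\infty\log(1+x^{-2b})\,dx.$$

The integral is finite because $b>1/2$. So (2.1) holds for a suitable $A=A(b)$, and $\delta^2\le s/K\le Cr_n^2$.

In both cases $e^{-K}\le Cr_n^\beta$, since $r_n$ is bounded below by a multiple of a fixed negative power of $\ell$. By Theorem 1, either assumption of Theorem 2 forces $D>n^{-1/4}$ once its constant is large enough. □

**The proof of Theorem 3.** Let $N\ge64\ell$ be an integer and let $\gamma=N(0,I_N)$. Let $k$ be the smallest odd integer with $k\ge6\ell/\log(N/\ell)$. For $\ell\ge1$ we have $k\le4\ell$, and therefore

$$(2k/N)^k\le(\ell/N)^{k/2}\le n^{-3}. \tag{A.1}$$

Let $g$ be a tensor of order $k$ on $\mathbb R^N$ with independent standard normal entries. Define

$$G(x)=\frac{\langle g,x^{\otimes k}\rangle}{|x|^k},\qquad h_g=\operatorname{sign}G,\qquad\mu_g=(1+h_g)\gamma.$$

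Since $G$ is odd, $\mu_g$ is almost surely the law $\gamma$ conditioned on $\{G>0\}$. The field $G$ is centered Gaussian with covariance $\cos^k\angle(x,z)$.

*Step 1: The alternatives cannot be detected.* Draw $Z_1,Z_2,\dots$ independently from $\gamma$, and keep the first $n$ at which $G>0$. Given $g$, the retained points are a sample from $\mu_g$.

Given the $Z_i$, the vector $(G(Z_i))_{i\le4n}$ has a law $N(0,R)$ with $R_{ii}=1$. For $i\ne j$, (A.1) gives

$$ER_{ij}^2=\prod_{l=0}^{k-1}\frac{2l+1}{N+2l}\le n^{-3}.$$

If $\|R-I\|_{HS}\le1/2$, the Kullback–Leibler divergence of $N(0,R)$ from $N(0,I)$ is at most $\|R-I\|_{HS}^2/2$. By Pinsker's inequality, their total variation distance is at most $2\|R-I\|_{HS}$ for every $R$. Its expectation is thus at most $8/\sqrt n$.

At this cost, we may replace the first $4n$ signs by fair coins independent of the $Z_i$. These coins retain at least $n$ points with probability at least $1-e^{-n/2}$, and selection by independent coins produces a sample from $\gamma$. Hence

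$$\big\|E_g\,\mu_g^{\otimes n}-\gamma^{\otimes n}\big\|_{TV}\le8n^{-1/2}+e^{-n/2}. \tag{A.2}$$

*Step 2: The alternatives are separated.* Let $X,Z$ be independent with law $\gamma$. Put

$$a=\frac\eta{12\sqrt k},\qquad f_g(x)=E_Z\,h_g(x+aZ),\qquad S_g=\int f_gh_g\,d\gamma.$$

We have $|f_g|\le1$. Also $f_g$ is $1/a$-Lipschitz, because $\nabla f_g(x)=a^{-1}E_Z[Zh_g(x+aZ)]$.

Let $\chi=\cos\angle(X,X+aZ)$. Then $1-\chi\le2a^2|Z|^2/|X|^2$, so that $E(1-\chi)\le2a^2N/(N-2)\le4a^2$. Two standard normal variables with correlation $y$ have different signs with probability $\pi^{-1}\arccos y\le\sqrt{(1-y)/2}$. Since $1-\chi^k\le k(1-\chi)$,

$$E_g(1-S_g)\le2E\sqrt{(1-\chi^k)/2}\le2a\sqrt{2k}\le\eta/4.$$

Hence $S_g\ge1/2$ with probability at least $1-\eta/2$. Call such $g$ good.

*Step 3: Scaling.* Given $1\ge v_1\ge\dots\ge v_N>0$, apply the map $x\mapsto(\sqrt{v_j}\,x_j)_{j\le N}$. Let $\nu$ be the image of $\gamma$, and put $\rho=a\sqrt{v_N}\le1$. In the new coordinates $f_g$ is $1/\rho$-Lipschitz. For good $g$, the image of $\mu_g$ is therefore at Wasserstein distance at least $\rho/2$ from $\nu$.

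For the Hölder alternatives, use the image of $\mu_g'=(1+wf_g)\gamma$, where $w=\rho^\beta/2$. In the new coordinates $wf_g$ is $\beta$-Hölder. For good $g$,

$$\|\mu_g'-\gamma\|_{TV}\ge wS_g/2\ge\rho^\beta/8.$$

Consider the Markov kernel that, with probability $w$, replaces $x$ by $(x+aZ)/\sqrt{1+a^2}$, and otherwise draws a fresh point from $\gamma$. It is reversible with respect to $\gamma$. Since $h_g$ is invariant under positive dilations, it sends $\mu_g$ to $\mu_g'$. So (A.2) also holds for $\mu_g'$.

For either family, the second sample has the same law under the null and the alternative. By (A.2), the average power over $g$ is less than $\alpha+\eta/2$ for large $n$. If the power exceeded $\alpha+\eta$ for every good $g$, this average would be at least $(\alpha+\eta)(1-\eta/2)\ge\alpha+\eta/2$. Thus some good $g$ gives power at most $\alpha+\eta$.

*Step 4: The choice of $\Sigma$.* It remains to make $\rho\ge c\min(r_n,1)$. Let $N_0=\lceil64\ell\rceil$.

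* For $\mathcal S_d$ with $d\ge N_0$, take $N=\lfloor d\rfloor$ and $v_j=1$. Then $\rho^2\ge c\min\{1,\log(N/\ell)/\ell\}\ge c\min(1,r_n^2)$.
* For $\mathcal S_d$ with $d<N_0$, take $N=N_0$ and $v_j=\sqrt{d/N}$. Then $\rho^2\ge c\sqrt{d/\ell}\,/\ell\ge cr_n^2$.
* For $\mathcal T_b$, take $N=N_0$ and $v_j=j^{-b}$. Then $\rho^2\ge c\ell^{-b-1}$. □

For the last two proofs, let $\nu_0=N(0,1)$. Fix a nonzero step function $h_0$, with $|h_0|\le1$, that is orthogonal to $1,x,x^2$ in $L^2(\nu_0)$. Put $\mu_0=(1+h_0)\nu_0$ and $\varepsilon_0=W(\mu_0,\nu_0)>0$. Appending the same independent Gaussian coordinates to both laws, and then rotating, preserves their Wasserstein distance.

**The proof of Theorem 4.** It suffices to treat $b=1/2$. Append $J$ blocks of independent centered Gaussian coordinates. Block $i$, for $0\le i<J$, has $N_i=2^iN$ coordinates of variance $(2N_i)^{-1/2}$. Its last coordinate has index at most $2N_i$, so the covariance belongs to $\mathcal T_{1/2}$.

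Apply one uniformly random orthogonal transformation of this finite dimensional space to all observations. This gives a mixture of Gaussian null hypotheses if we start from $(\nu_0,\nu_0)$. It gives a mixture of alternatives in $\mathcal P(\mathcal T_{1/2})$ if we start from $(\mu_0,\nu_0)$. Given the Gram matrix of the observations, the two mixtures have the same conditional law. It is therefore enough to compare the laws of this matrix.

Let $z\in\mathbb R^{n+m}$ contain the first coordinates before rotation. The Gram matrix is

$$zz^\top+\sum_{i<J}(2N_i)^{-1/2}\,\mathcal W_i,$$

where the $\mathcal W_i$ are Wishart matrices with $N_i$ degrees of freedom, independent of each other and of $z$. As $N\to\infty$, $(\mathcal W_i-N_iI)/\sqrt{N_i}$ converges in total variation to a nondegenerate Gaussian symmetric matrix $\Gamma$ [6]. After a deterministic centering, the Gram matrix thus converges in total variation to $zz^\top+\sqrt{J/2}\,\Gamma$.

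As $J\to\infty$, the total variation distance between this law and that of $\sqrt{J/2}\,\Gamma$ tends to zero under both hypotheses. The two mixtures can hence be made arbitrarily close, which proves the theorem. □

**The proof of Theorem 5.** The statement about BD follows from Theorem 2. For the other tests, fix $b\in(1/2,1)$ and append $N$ independent Gaussian coordinates of variance $\sigma^2=(N+1)^{-b}$ to $\mu_0$ and $\nu_0$. The covariance belongs to $\mathcal T_b\cap\mathcal S_2$.

Fix $n=m$ and let $N\to\infty$. Then $t_N=2N\sigma^2\to\infty$ and $N\sigma^4\to0$. If $z_i$ is the first coordinate of $Z_i$, we have

$$|Z_i-Z_j|^2=t_N+(z_i-z_j)^2+o_P(1)\quad(i\ne j),\qquad w^2/t_N\to1\ \text{in probability}.$$

For either choice of $\Psi$, Taylor's formula gives

$$\frac{\Psi(|Z_i-Z_j|^2)-\Psi(t_N)}{|\Psi'(t_N)|}=-(z_i-z_j)^2+o_P(1),\qquad i\ne j.$$

The quantities $w$, $\sum_ic_i^2$ and $\sum_{i\ne j}c_ic_j$ do not depend on the split. After an increasing affine transformation common to all splits, the statistic therefore converges in probability to

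$$-\sum_{i,j}c_ic_j(z_i-z_j)^2=2\Big(\sum_ic_iz_i\Big)^2.$$

Complementary splits are tied both before and after the limit, and almost surely the limit has no other ties. So the power converges to that of the permutation test based on the squared difference of the two means of the $z_i$. Since $\mu_0$ and $\nu_0$ have equal means and variances, the latter power tends to $\alpha$ as $n\to\infty$ [15]. □
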